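# On the Number of Value Iterations Needed for Robust Local Stabilization: A Bode-Type Integral and the Price of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of steps that value iteration or receding horizon control needs to stabilize a plant depends strongly on the cost function. We bound this number from above and below, for each individual plant and cost, by one Poisson–Jensen integral of the frequency response. We consider smooth discrete-time plants with running cost $|y|^2+\epsilon|u|^2$ and a stabilizable, detectable linearization. The goal is local stability with a small-signal disturbance gain within a given factor of the optimal one. The upper bound is dimension-free. It matches the lower bound up to logarithmic factors and the number of inputs, in both horizon and tolerance, and an additive term linear in the state dimension.

We then determine the price of time discretization for single-input single-output minimum-phase plants of large relative degree $r$, under fast zero-order hold sampling with a sampled cost. With a suitable input weight, $(2/\pi^2+o(1))\,r\log r$ iterations suffice. No small weight does better, even if the gain may exceed the optimum by a factor $\exp(r^{o(1)})$. The stabilization is global if the plant has linear growth, constant input gain and globally exponentially stable zero dynamics.

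## I. Introduction

Optimal control replaces the design of a stabilizing controller by the design of a cost. The price is computation. Value iteration (VI) must run long enough or, equivalently, receding horizon control (RHC) must look far enough ahead. Two costs for the same plant can differ greatly in this respect.

Westenbroek, Siththaranjan, Sarwari, Tomlin and Sastry [1] traced this difference to the zero dynamics of the penalized output. They studied strict feedback systems with linear growth. For exponentially minimum-phase (MP) outputs, every horizon stabilizes once the input weight $\epsilon$ is small. For exponentially non-minimum-phase (NMP) outputs, the required horizon diverges as $\epsilon\to0$. These conclusions are qualitative. They also concern an idealized VI that solves a continuous-time problem in each step, so that one step suffices in the MP case. The effect of discretization is left open in [1].

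We ask for the number of iterations itself, with the discretization included. Two lines of work bear on this question. The first derives sufficient horizons from controllability and detectability constants [2]–[4], also for discrete-time MP outputs [5] and for VI with a stopping rule [6]. Some of these bounds are tight over a class of plants, as are the recent linear quadratic estimates in [7], but they give no lower bound for a given plant. The second line expresses the limitations of a given plant through Poisson integrals, both for feedback [8] and for tracking with preview [9]. It does not address the convergence of VI.

We connect the two. From the frequency response and unstable poles of the linearization we form a number that we call the *delay* of the cost. Theorem 1 shows that the delay governs, from both sides, the number of iterations needed for robust local stability. It allows any numbers of inputs and outputs and any $\epsilon$, and it needs no normal form.

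Theorem 2 answers the time-discretization question for single-input single-output MP plants, asymptotically in the relative degree $r$. Under fast sampling, the least number of iterations that gives robust stability, over all small $\epsilon$, is $(2/\pi^2+o(1))\,r\log r$. This count does not depend on the plant or its dimension.

Our upper bounds treat the convergence of VI as a corona problem [10] with a delay. We solve it with Hörmander's $\bar\partial$ correction [11] and Fuhrmann's reduction to minors [12]. Without the delay, the link between Riccati equations and such left inverses is familiar from robust control [13].

## II. Value Iteration, Receding Horizon Control, and Robust Stability

### A. Value Iteration and Its Linearization

Consider a smooth discrete-time plant with state $x\in\mathbb R^n$, input $u\in\mathbb R^q$ and an equilibrium at the origin. The designer chooses a smooth output $y=h(x,u)\in\mathbb R^p$ with $h(0,0)=0$ and a weight $\epsilon>0$. With $\ell=|y|^2+\epsilon|u|^2$, VI computes
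$$V_0=0,\qquad V_{N+1}(x)=\min_u\big[\ell(x,u)+V_N(x^+)\big].$$
A minimizer $\pi_N(x)$ is the RHC law with a horizon of $N+1$ steps.

Write the linearization as $x^+=Ax+Bu$, $y=C_yx+D_yu$.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C_y)$ is detectable.

For the linearization, VI gives values $x^TP_Nx$ and controllers $u=-K_Nx$. The matrices $P_N$ increase to the stabilizing Riccati solution $P$, whose gain we denote by $K$.

**Lemma 1.** *We have $\pi_N(x)=-K_Nx+o(|x|)$. Hence $\pi_N$ is locally exponentially stabilizing if and only if $A-BK_N$ is Schur.*

*Proof.* The zero input has $(N+1)$-step cost $O(|x|^2)$, so every minimizing input sequence is $O(|x|)$. On such sequences the cost differs by $o(|x|^2)$ from that of the linearization, which is strongly convex in the inputs. ∎

### B. Measuring the Amount of Computation

Start the linearization at rest and apply $u_k=-K_Nx_k+v_k$, where $v$ is a square-summable disturbance. Let $\Gamma_N^2$ be the worst ratio of the total cost to the cost incurred by the optimal gain $K$ under the same disturbance. Put $\Gamma_N=\infty$ if $A-BK_N$ is not Schur. For $\delta>0$ define
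$$N(\delta)=\min\{N_0:\Gamma_N\le e^\delta\text{ for all }N\ge N_0\},$$
$$N_s=\min\{N_0:\Gamma_N<\infty\text{ for all }N\ge N_0\}.$$
Thus $N_s$ counts the iterations needed for local stability, and $N(\delta)\ge N_s$ counts those needed for robust local stability with tolerance $\delta$.

## III. The Delay of a Cost, Normal Forms, and Sampling

### A. Defect and Delay

We use the delay variable $\zeta=1/z$, so unstable poles and zeros lie in the unit disk. Let
$$G(\zeta)=D_y+\zeta C_y(I-\zeta A)^{-1}B,\qquad w=\tfrac12\log\det\big(I+G^*G/\epsilon\big).$$
Let $\mathcal Pw$ be the Poisson integral of the values of $w$ on the unit circle. The *defect* of the cost is
$$d(\zeta)=\mathcal Pw(\zeta)-w(\zeta)+\sum_{|\lambda|>1}\log\left|\frac{\bar\lambda-\zeta}{1-\lambda\zeta}\right|,\tag{1}$$
where $\lambda$ runs over the eigenvalues of $A$ with multiplicity.

**Lemma 2.** *Under Assumption 1, $d$ extends to a smooth nonnegative function on the closed disk that vanishes on the circle.*

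The *delay* at tolerance $\delta\ge0$ is the finite number
$$\tau(\delta)=\sup_{0<|\zeta|<1}\frac{(d(\zeta)-\delta)_+}{\log(1/|\zeta|)}.\tag{2}$$
Evaluating it requires no Riccati equation.

### B. Sampled Minimum-Phase Plants

For the discretization question we take the strict feedback form of [1] with one input and one output:
$$\dot\xi_j=\xi_{j+1}\ (j<r),\qquad \dot\xi_r=\bar b(\xi,\eta)+\bar A(\xi,\eta)u,\qquad \dot\eta=\bar f_0(\eta)+\bar g_0(\eta)\xi_1.\tag{3}$$

**Assumption 2.** The data in (3) are smooth, the origin is an equilibrium, $\bar A(0)\ne0$, and $D\bar f_0(0)$ is Hurwitz.

The input is held constant over intervals of length $\Delta t$, and the cost is sampled: $y_k=\xi_1((k+1)\Delta t)$. The sampled plant satisfies Assumption 1 for small $\Delta t$. The two design parameters combine into the normalized bandwidth
$$\rho=\Delta t\,\big(\bar A(0)^2/\epsilon\big)^{1/2r}.$$
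The Nyquist frequency corresponds to $\rho=\pi$. Our global result needs one more condition.

**Assumption 3.** $\bar A$ is constant, $|\bar b|\le C(|\xi|+|\eta|)$, the maps $\bar g_0$ and $D\bar f_0$ are bounded, and $\dot\eta=\bar f_0(\eta)$ is globally exponentially stable.

## IV. The Computational Consequences of the Delay

The remaining proofs are in the Appendix.

### A. Bounds for General Plants and Costs

**Theorem 1.** *Let Assumption 1 hold, let $\delta>0$, and put $L=\log(3+\tau(0))$.*

*(a) We have*
$$N(\delta)\ge\frac{\tau(3q\delta)}{q}-\frac{2n}{1-e^{-2\delta}}.$$

*(b) There are constants $C_\delta,c_\delta>0$, depending only on $\delta$, such that*
$$N(\delta)\le C_\delta L^2\big(1+\tau(c_\delta L^{-4})\big).$$

*(c) If $q=1$, $0<|\zeta|=|\zeta'|<1$ and $|\zeta-\zeta'|\le\frac12|1-\bar\zeta\zeta'|$, then*
$$N_s\ge\frac{d(\zeta)-5d(\zeta')-2}{\log(1/|\zeta|)}.$$

By (a), the delay appearing in (b) is also necessary for the stricter tolerance $c_\delta/(3qL^4)$, up to the factor $q$ and the additive term. Part (c) shows that an isolated peak of the defect delays even bare stability.

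For the lower bounds, we show that one iteration removes at most $q\log(1/|\zeta|)$ of the defect at $\zeta$. For the upper bound, we show that once $N$ is large compared with the delay, past deviations from the optimal control can be stably recovered from the penalized signals $N$ steps later. A plan then gains little by postponing its cost beyond the horizon.

For comparison, suppose that the linearization satisfies the cost controllability condition $x^TPx\le\gamma\ell(x,u)$ with $\gamma\ge1$. This gives horizons of order $\gamma\log\gamma$ [3], [4]. It also implies $\tau(0)\le q\gamma$ (Appendix A), so (b) recovers that bound locally, up to $q$ and logarithms. Section IV-C shows that (b) can be exponentially smaller.

### B. The Price of Sampling for MP Systems

Put $N_r=\frac{2}{\pi^2}\,r\log r$.

**Theorem 2.** *For each $a\in(0,1/10)$ there are $r_0$ and $\rho_a\in(0,\pi)$ with the following properties. Let (3) satisfy Assumption 2 with $r\ge r_0$, and sample it as in Section III-B.*

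*(a) For all sufficiently small $\Delta t$ and $\epsilon$, whatever their relative size,*
$$N(r^a)\ge(1-5a)N_r.$$

*(b) If $\epsilon=\bar A(0)^2(\Delta t/\rho_a)^{2r}$ and $\Delta t$ is sufficiently small, then*
$$N(a)\le(1+a)N_r.$$

*(c) Let Assumption 3 also hold, and fix $N\ge(1+a)N_r$. With $\epsilon$ as in (b) and $\Delta t$ sufficiently small, every choice of $\pi_N$ is globally exponentially stabilizing.*

The smallness thresholds depend on the plant, but $r_0$ and $\rho_a$ do not. The transition is abrupt: the tolerances $r^a$ and $a$ are reached after nearly the same number of iterations. The proof takes $\rho_a$ close to $\pi$, so the bandwidth should be placed just below the Nyquist frequency. Decreasing $\epsilon$ further does not help, because it exposes the unstable zeros created by sampling [14]. That these zeros can destabilize cheap predictive control is known [15].

The one-step conclusion of [1] already fails for a chain of $r\ge3$ integrators, for all $\epsilon$ and $\Delta t$. There $G=b/(1-\zeta)^r$, where $b$ is palindromic of degree $r-1$ with simple negative roots [14]. The closed-loop polynomial of $\pi_0$ is $\epsilon(1-\zeta)^r+b(0)b(\zeta)$. Substituting $\zeta=(1-v)/(1+v)$ and clearing denominators gives
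$$\epsilon(2v)^r+b(0)b(1)(1+v)\prod_i(1-v^2/v_i^2),$$
with real $v_i$ and a nonempty product. Its coefficient of $v^2$ is negative, so it is not Hurwitz.

### C. Fundamental Limitations for NMP Systems

**Corollary 1.** *Let Assumption 1 hold with $p=q=1$, and suppose that $G(\zeta_0)=0$ with $0<|\zeta_0|<1$. For every $\epsilon>0$,*
$$N(\delta)\ge\frac{1}{\log(1/|\zeta_0|)}\Bigg(\sum_{|\lambda|>1}\log\left|\frac{\bar\lambda-\zeta_0}{1-\lambda\zeta_0}\right|-3\delta\Bigg)-\frac{2n}{1-e^{-2\delta}}.$$
*If $G$ has no zeros on the unit circle, then as $\epsilon\to0$,*
$$\frac{\log(1/\epsilon)}{2\log(1/|\zeta_0|)}-O(1)\le N_s\le N(\delta)=O\Big(\log\tfrac1\epsilon\,\big(\log\log\tfrac1\epsilon\big)^2\Big).$$

The first bound is a quantitative, robust counterpart of the $\epsilon$-independent obstruction in [1, Theorem 3]. In the second, the ratio $x^TPx/\ell$ has order $1/\epsilon$ along the mode of the zero. Estimates that grow with this ratio therefore miss the true count exponentially.

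### D. Scope of the Assumptions

For nonlinear plants, all results except Theorem 2(c) are local. The lower bounds also obstruct any global design that meets the same local requirement.

Theorem 1(a) cannot hold for $N_s$. For the stable plant $x^+=\lambda x+u$, $y=x$, every $K_N$ stabilizes, while $N(\delta)$ is unbounded as $\lambda\uparrow1$ and $\epsilon\to\infty$ with $\epsilon(1-\lambda)^2\to0$. Theorem 2(a) also uses robustness, although its tolerance is very generous. We have not proved that $r\log r$ iterations are necessary for bare stability. We also do not treat discretization of the state space.

## V. Conclusion

Near an equilibrium, the computation that VI needs for robust stability is governed by the integral (1). It accounts for unstable zeros, unstable poles, the input weight and the sampling in one formula. For minimum-phase outputs it reveals a cost that the continuous-time theory hides, namely $(2/\pi^2+o(1))\,r\log r$ iterations for relative degree $r$. A global nonlinear counterpart of the defect, and its role in reinforcement learning, remain open.

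## Appendix

Below, $C$ and $c$ are positive constants that may change from line to line. We write $\zeta=e^{-s}$ and $s=\sigma+i\omega$. Except in the proof of Theorem 2(c), $\ell$ and $V_N$ refer to the linearization, extended to complex vectors.

### A. Basic Identities and Proof of Lemma 2

Let $R_N=\epsilon I+D_y^TD_y+B^TP_NB$ and $R=R_\infty$. Completing the square gives, for $0\le N\le\infty$,
$$\ell(x,u)+V_N(Ax+Bu)=V_{N+1}(x)+|R_N^{1/2}(u+K_Nx)|^2.\tag{4}$$
Put $e=R^{1/2}(u+Kx)$, $A_c=A-BK$ and $B_c=BR^{-1/2}$, so that $x^+=A_cx+B_ce$. A trajectory that starts at rest and ends at $x$ satisfies
$$\sum\ell(x_k,u_k)+V_\infty(x)=\sum|e_k|^2.\tag{5}$$

Define
$$X=(I-\zeta A_c)^{-1}B_c,\qquad U=R^{-1/2}-\zeta KX,$$
$$F=\begin{bmatrix}GU\\ \sqrt\epsilon\,U\end{bmatrix},\qquad \Phi_N=R_N^{1/2}(U+\zeta K_NX).$$
Since $GU=\zeta C_yX+D_yU$, all four are analytic on the closed disk. The function $F$ is the transfer function from $e$ to $z=(y,\sqrt\epsilon u)$. Applying (4) with $x=\zeta Xe$ and $u=Ue$, for which $x^+=Xe$, yields
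$$F^*F+X^*(P_N-|\zeta|^2P_{N+1})X=\Phi_N^*\Phi_N.\tag{6}$$

Put $M_N=F^*F+(1-|\zeta|^2)X^*P_NX$. These matrices increase from $M_0=F^*F$ to $M_\infty=I$. By (6),
$$\Phi_N^*\Phi_N\preceq M_N,\qquad|\zeta|^2M_{N+1}=M_N-(1-|\zeta|^2)\Phi_N^*\Phi_N.\tag{7}$$

The determinant lemma gives
$$\frac{\det U}{\det U(0)}=\frac{\det(I-\zeta A)}{\det(I-\zeta A_c)},\qquad\frac{\det\Phi_N}{\det\Phi_N(0)}=\frac{\det(I-\zeta(A-BK_N))}{\det(I-\zeta A_c)}.$$
So $A-BK_N$ is Schur exactly when $\Phi_N$ is invertible on the closed disk. A disturbance $v$ then produces $e=\Phi_N^{-1}\Phi_N(0)R^{1/2}v$, whereas under the optimal gain $e=R^{1/2}v$. By (5),
$$\Gamma_N=\max_{|\zeta|\le1}\|\Phi_N(\zeta)^{-1}\Phi_N(0)\|.\tag{8}$$

The matrix $F(\zeta)$ is injective on the closed disk. This is clear at $\zeta=0$. Elsewhere, $Fe=0$ means that $x=\zeta Xe$ satisfies $Ax=x/\zeta$ and $C_yx=0$. Detectability gives $x=0$, and hence $e=0$.

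Finally, $\det F^*F=\epsilon^q|\det U|^2e^{2w}$, and this equals one on the circle. The Poisson–Jensen formula for $\det U$ turns (1) into
$$d=-\tfrac12\log\det F^*F.\tag{9}$$
Since $0\prec F^*F\preceq I$, Lemma 2 follows. ∎

If $x^TPx\le\gamma\ell$ with $\gamma\ge1$, then $M_\infty=I$ gives
$$I\preceq\big(1+\gamma(|\zeta|^{-2}-1)\big)F^*F\preceq|\zeta|^{-2\gamma}F^*F.$$
Thus $\tau(0)\le q\gamma$, as claimed in Section IV-A.

### B. Proof of Theorem 1(a) and (c)

Put $m_N=-\log|\det\Phi_N|\ge0$. This function is harmonic when $K_N$ stabilizes. By (7), $|\zeta|^{2N}\Phi_N^*\Phi_N\preceq F^*F$, so
$$d(\zeta)\le m_N(\zeta)+qN\sigma.\tag{10}$$

Let $\nu$ be the mean of $\operatorname{tr}X^*PX$ on the circle. Then $\nu=\operatorname{tr}PW$, where $W$ is the controllability Gramian of $(A_c,B_c)$. By (5), $W^{1/2}PW^{1/2}\preceq I$, so $\nu\le n$.

**Lemma 3.** *There is a stabilizing index $N\le N(\delta)+2\nu/(1-e^{-2\delta})$ with $m_N\le3q\delta$ on the closed disk.*

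*Proof.* Put $\theta=1-e^{-2\delta}$. On the circle, (6) reads
$$I-\Phi_N^*\Phi_N=X^*(P_{N+1}-P_N)X.$$
The mean traces of these positive semidefinite matrices sum to $\nu$. Hence some $N\in[N(\delta),N(\delta)+2\nu/\theta]$ has mean trace at most $\theta/2$.

On at least half of the circle the trace is then at most $\theta$. There $|\det\Phi_N|^2\ge1-\theta$, that is, $m_N\le\delta$. By (8), $m_N\le m_N(0)+q\delta$ everywhere. The mean value property gives
$$m_N(0)\le\tfrac12\delta+\tfrac12\big(m_N(0)+q\delta\big).$$
Hence $m_N\le(2q+1)\delta\le3q\delta$. ∎

For this $N$, (10) gives $\tau(3q\delta)\le qN$, which proves (a).

For (c), evaluate (7) at $\zeta'$. Whenever $|\Phi_N|^2\le M_N/2$, we have $M_{N+1}\ge e^\sigma M_N$. Since $M_N$ increases from $e^{-2d(\zeta')}$ to one, this happens at most $2d(\zeta')/\sigma$ times. So some $N\in[N_s,N_s+2d(\zeta')/\sigma]$ has
$$m_N(\zeta')\le d(\zeta')+\tfrac12\log2.$$
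Harnack's inequality gives $m_N(\zeta)\le3m_N(\zeta')$. Now (10) yields $d(\zeta)\le5d(\zeta')+2+N_s\sigma$. ∎

### C. Proof of Theorem 1(b)

Let $\varphi=F_1\wedge\dots\wedge F_q$ be the exterior product of the columns of $F$, written as a column vector. By (9), $|\varphi|=e^{-d}$. Let $Y_0$ be any smooth row vector on the closed disk with $Y_0\varphi=1$ everywhere and $Y_0=\varphi^*$ on the circle. Define
$$b_N=2\int_0^1t^{N+1}\max_{|\zeta|=t}\frac{|\bar\partial Y_0|}{|\varphi|}\,dt,\qquad\bar b_N=b_N+\frac32\sum_{i\ge0}b_{N+2^i}.$$

**Lemma 4.** *If $x$ is reached from rest by a finite sequence $(e_k)$, then*
$$V_\infty(x)-V_N(x)\le b_N^2\sum|e_k|^2.$$

*Proof.* We first construct an analytic left inverse of $F$ with delay $N$. Consider the antisymmetric matrix
$$\mu=\zeta^N\,\frac{\bar\varphi\,\bar\partial Y_0-(\bar\partial Y_0)^T\varphi^*}{|\varphi|^2}.$$
Since $(\bar\partial Y_0)\varphi=0$, we have $\varphi^T\mu=\zeta^N\bar\partial Y_0$ and $\|\mu\|=|\zeta|^N|\bar\partial Y_0|/|\varphi|$. Set
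$$Z(\zeta)=\frac1\pi\int_{|v|<1}\mu(v)\Big(\frac1{\zeta-v}+\frac{\bar v}{1-\bar v\zeta}\Big)dA(v).$$
Then $Z$ is antisymmetric, continuous on the closed disk, and satisfies $\bar\partial Z=\mu$. For $|\zeta|=1$ the modulus of the bracket is the Poisson kernel $(1-|v|^2)/|\zeta-v|^2$. Integrating in polar coordinates gives $\|Z\|\le b_N$ on the circle.

The row $Y=\zeta^NY_0-\varphi^TZ$ is analytic and satisfies $Y\varphi=\zeta^N$. Define an analytic matrix $\Lambda$ by
$$(\Lambda v)_i=Y(F_1\wedge\dots\wedge v\wedge\dots\wedge F_q),$$
with $v$ in place $i$. Then $\Lambda F=\zeta^NI$.

On the circle, $F$ has orthonormal columns. Write $v=F\alpha+v_\perp$ with $F^*v_\perp=0$. The $q$ products containing $v_\perp$ have norm $|v_\perp|$ and are orthogonal to each other and to $\varphi$. Hence $|\Lambda v|\le|\alpha|+b_N|v_\perp|$, and so $\|\Lambda\|_\infty^2\le1+b_N^2$.

Now let the trajectory reach $x$ at time zero, and continue it with the optimal $N$-step plan. The causal filter $\Lambda$ maps $(z_k)$ to $(e_{k-N})$. Using (5),
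$$\sum_{k<0}|e_k|^2\le(1+b_N^2)\sum_{k<N}|z_k|^2=(1+b_N^2)\Big(\sum_{k<0}|e_k|^2-V_\infty(x)+V_N(x)\Big).$$
Rearranging proves the lemma. ∎

**Lemma 5.** *If $\bar b_N<1$, then $\Gamma_N\le1/(1-\bar b_N^2)$.*

*Proof.* Put $E_N=P-P_N$. Subtracting (4) for $N$ from (4) for $\infty$ gives
$$|e|^2-(x^+)^*E_Nx^+=|R_N^{1/2}(u+K_Nx)|^2-x^*E_{N+1}x.\tag{11}$$
Taking $e=0$ shows that $A_c^TE_NA_c\preceq E_{N+1}\preceq E_N$. Write $Q^TQ=E_N-A_c^TE_NA_c$ and $g=QX=\sum_jg_j\zeta^j$.

For $x=\sum_iA_c^iB_ce_i$ and $J\ge0$, Lemma 4 gives
$$\sum_{k\ge0}\Big|\sum_ig_{J+k+i}e_i\Big|^2=(A_c^Jx)^*E_NA_c^Jx\le x^*E_{N+J}x\le b_{N+J}^2\sum_i|e_i|^2.$$
So the Hankel matrix $(g_{J+k+i})$ has norm at most $b_{N+J}$. On the circle, the same bound therefore holds for
$$T_{J,l}=\frac1l\sum_{0\le i,k<l}g_{J+i+k}\zeta^{J+i+k}.$$
As a function of $j+1$, the weight of $g_j\zeta^j$ in this sum is the tent of height one on $[J,J+2l]$. Adding tents gives
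$$g=T_{0,1}+\sum_{l=1,2,4,\dots}\big(T_{l,l}+\tfrac12T_{2l,l}\big).$$
Hence $\|g\|_\infty\le\bar b_N$.

Differentiating (11) in $e$ at fixed $x$ shows that
$$\Psi:=I-B_c^TE_NX=\Phi_N(0)^T\Phi_N.$$
On the circle, the identity $\zeta A_cX=X-B_c$ gives
$$\operatorname{Re}\Psi=I-\tfrac12\big(g^*g+B_c^TE_NB_c\big)\succeq(1-\bar b_N^2)I,$$
where Lemma 4 bounds the last term. The inequality extends to the disk by harmonicity, so $\|\Psi^{-1}\|\le1/(1-\bar b_N^2)$ there. Since $\|\Phi_N(0)\|\le1$, the claim follows from (8). ∎

To prove Theorem 1(b), take $Y_0=\varphi^*/|\varphi|^2$, for which $|\bar\partial Y_0|\le|\varphi'|/|\varphi|^2$. Parseval's identity, applied after a disk automorphism, gives
$$(1-|\zeta|^2)|\varphi'|\le\sqrt{1-|\varphi|^2}\le\sqrt{2d}.$$
With $D(\sigma)=\max_{|\zeta|=e^{-\sigma}}d$, it follows that
$$b_N\le\int_0^\infty e^{-N\sigma+3D(\sigma)}\sqrt{2D(\sigma)}\,\frac{d\sigma}\sigma.$$

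Let $\delta'=c_\delta L^{-4}$ with $c_\delta<1/3$, and put $\tau'=\tau(\delta')$ and $L'=\log(3+\tau(0)/\delta')$. By (2),
$$D(\sigma)\le\tau'\sigma+\min\big(\tau(0)\sigma,\delta'\big).$$
For $N\ge\max(1,6\tau')$, splitting the integral at $\sigma=\delta'/\tau(0)$ gives
$$b_N\le C\sqrt{\tau'/N}+C\min\big(\sqrt{\delta'}L',\sqrt{\tau(0)/N}\big).$$
In the sum defining $\bar b_N$, use the first entry of the minimum when $2^i\le\tau(0)/\delta'$, and the second otherwise. Then
$$\bar b_N\le C\sqrt{\tau'/N}\,\log(N+2)+C\sqrt{\delta'}L'^2.$$

Since $L'\le CL\log(1/c_\delta)$, the last term is at most $C\sqrt{c_\delta}\log^2(1/c_\delta)$. Since $\log(3+\tau')\le L$, the first term is uniformly small for $N\ge\frac12C_\delta L^2(1+\tau')$ when $C_\delta$ is large. Choose the constants so that $\bar b_N^2\le1-e^{-\delta}$, and apply Lemma 5. ∎

### D. Proof of Theorem 2(a)

Assume $\bar A(0)>0$, without loss of generality. Let $\hat g$ be the transfer function of the linearization of (3). Its zeros lie in the open left half-plane. Put $H=G/\sqrt\epsilon$ and $s_m=s+2\pi im$. Poisson summation of the step response gives
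$$H=\frac{e^s-1}{\sqrt\epsilon}\sum_{m\in\mathbb Z}\frac{\hat g(s_m/\Delta t)}{s_m}=\rho^r(e^s-1)\sum_{m\in\mathbb Z}\frac{1+O(\Delta t/|s_m|)}{s_m^{r+1}}.\tag{12}$$
Take $\Delta t$ and $\epsilon$ so small that the error terms are below $1/10$ whenever $|s_m|\ge\frac12\min(\rho,\pi)$. For large $r$ and $\frac12\min(\rho,\pi)\le\omega\le\pi$, it follows that on the circle
$$|H|\le C(\rho/\omega)^r,\qquad\text{and}\qquad|H|\ge c(\rho/\omega)^r\ \text{ if }\omega\le\pi-5/r.\tag{13}$$
The constants are absolute, because in the second case the term $m=0$ dominates.

*Step 1: $\nu\le r+1$.* We have $|F|^2=1-(1-|\zeta|^2)X^*PX$. So $\nu$ is the radial derivative, at the boundary, of the circular mean of $\log|F|$. For a uniformly random unit row $v\in\mathbb C^2$, the difference $\mathbb E\log|vF|-\log|F|$ is constant. By Jensen's formula, $\nu$ is therefore the expected number of solutions in the open disk of $H=h_0$, where $h_0=-v_2/v_1$.

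Let $n_0\le n$ be the degree of $\hat g$. The equation has at most $n_0$ solutions in the plane. As $\Delta t,\epsilon\to0$, we have $G(e^{-s\Delta t})-\sqrt\epsilon h_0\to\hat g(s)$ near the $n_0-r$ zeros of $\hat g$, uniformly for $|h_0|\le n$. By Rouché's theorem, $n_0-r$ solutions then lie outside the disk. The event $|h_0|>n$ has probability $1/(1+n^2)$, so $\nu\le r+1$.

Suppose now that $N(r^a)<(1-5a)N_r$. For large $r$, Lemma 3 gives an index
$$N\le(1-4a)N_r\quad\text{with}\quad|\Phi_N|\ge e^{-3r^a}\ \text{ on the closed disk}.$$
We derive a contradiction, using constants that depend only on $a$.

*Step 2: a sharp filter with $N$ steps of preview.* Let $\psi_0,\dots,\psi_N$ be the signal $z$ obtained from $x_0=0$ and $u_0=1$, followed by the optimal $N$-step plan. Summing (4) and polarizing gives $\sum|\psi_k|^2=R_N$ and, along every trajectory,
$$\sum_{k=0}^N\psi_k^Tz_k=R_N(u_0+K_Nx_0).$$
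Taking $z_k=\zeta^{-k}F$ shows that $\Phi_N=\beta GU+\alpha\sqrt\epsilon U$. Here $\alpha$ and $\beta$ are polynomials in $1/\zeta$ of degree at most $N$, bounded by $\sqrt{N+1}$ on the circle.

Put $S=\alpha\sqrt\epsilon U/\Phi_N$ and $M=e^{4r^a}$. Then $\zeta^NS$ is analytic on the closed disk, and $S=1$ at the nonzero zeros of $H$ in the disk. On the circle,
$$|S|\le M\min(1,1/|H|),\qquad|1-S|\le M\min(1,|H|).\tag{14}$$

We regard $S$ as a periodic function of $s$ and use two inequalities. If $e^{-Ns}Q(s)$ is bounded and analytic for $\sigma\ge0$, then
$$\log|Q(\sigma+i\omega)|\le N\sigma+\frac\sigma\pi\int_{\mathbb R}\frac{\log|Q(it)|}{(t-\omega)^2+\sigma^2}\,dt.\tag{15}$$
If $|t_0|\le T/2$, symmetrizing about $t_0$ gives
$$\frac\sigma\pi\int_{-T}^T\frac{|t|\,dt}{(t-t_0)^2+\sigma^2}\ge\frac{2\sigma}\pi\log\frac T{2\sigma}.\tag{16}$$

*Step 3: the case $\rho>\pi-r^{2a-1}$.* By (13), (14) and conjugate symmetry,
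$$|S(i\omega)|\le CMe^{r^{2a}}e^{-r|\omega-\pi|/\pi}\qquad(|\omega-\pi|\le\pi/2).$$
On the segment $s=\sigma+i\pi$, $0\le\sigma\le1$, the function $H$ is real. By (12), it is a negative multiple of $\cos((r+1)\arg s)$ plus an error of modulus below $1/2$. So it has a zero with $r^{3a-1}\le\sigma\le2r^{3a-1}$.

At this zero $S=1$, and (15) and (16) give
$$0\le N\sigma+Cr^{2a}-\frac{2r\sigma}{\pi^2}\log\frac\pi{4\sigma}.$$
Hence $N\ge(1-3a)N_r-Cr$, a contradiction.

*Step 4: the case $\gamma:=\pi-\rho\ge r^{2a-1}$.* Let $\bar\omega$ be the distance from $\omega$ to $2\pi\mathbb Z$, and put $m(\omega)=r|\log(\bar\omega/\rho)|$. By (13) and (14),
$$|S|\le CMe^{-m}\ \text{ if }\rho/2\le\bar\omega\le\rho,\qquad|1-S|\le CMe^{-m}\ \text{ if }\bar\omega\ge\rho.$$
For $\omega=\rho+t$ with $|t|\le a\rho$, the number $|\bar\omega-\rho|$ equals $|t|$ if $t\le\gamma$, and $|t-2\gamma|$ otherwise. Therefore
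$$m(\rho+t)\ge(1-2a)\frac r\rho|t|\qquad\big(|t|\le a\rho,\ t\notin[\gamma,2\gamma/a]\big).$$

Set $\sigma=\rho r^{a-1}$ and $t_1=(\rho/r)\lceil r^{3a/2}\rceil$. For large $r$ we have $2\sigma\le t_1\le\frac12\min(\gamma,a\rho)$. Moreover
$$N\sigma\le(1-4a)\tfrac2\pi r^a\log r.$$
The intervals of length $t_1$ centered at $\rho\pm t_1$ have harmonic measure at least $1/2$ from the respective points $\sigma+i(\rho\pm t_1)$. On them $m\ge cr^{3a/2}$. So (15) gives, as $r\to\infty$,
$$S(\sigma+i(\rho-t_1))\to0,\qquad S(\sigma+i(\rho+t_1))\to1.\tag{17}$$

Now consider $Q(s)=S(s+i\rho/r)-S(s)$. On the axis $|Q|\le2M$. For $|\omega-\rho|\le a\rho$ we also have $|Q|\le CMe^{-m}$. Indeed, $m$ changes by $O(1)$ over one step, and $m=O(1)$ if the step crosses $\bar\omega=\rho$.

Let $|t_0|\le t_1$ and apply (15) and (16) with $T=a\rho$. The omitted interval $[\gamma,2\gamma/a]$ contributes only $O(\sigma)$ to (16). Thus
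$$\log|Q(\sigma+i(\rho+t_0))|\le\tfrac2\pi\big[(1-4a)-(1-2a)(1-a)\big]r^a\log r+Cr^a.$$
The bracket is at most $-a$. The two values in (17) differ by a sum of fewer than $r$ such values of $Q$, so their difference tends to zero. This contradicts (17). ∎

### E. Proof of Theorem 2(b)

Fix $\rho=\rho_a=\pi/(1+a/2)$. Constants below depend only on $a$. Let
$$\kappa=\frac{|dH/d\zeta|}{1+|H|^2}.$$
This is the angular speed of the complex line spanned by $F$. Also $-\Delta d=2\kappa^2$, so $d$ is the Green potential of $\kappa^2dA/\pi$.

*Step 1: the integrator chain.* Here (12) has no error terms. Fix $\rho<\rho_1<\rho_2<\rho_3<\pi$. On $|s|\le\rho_3$ we have $H=(\rho/s)^r\psi$, where $\psi\to(e^s-1)/s$ uniformly as $r\to\infty$. So $\psi$, $1/\psi$ and $\psi'$ are bounded on $|s|\le\rho_2$.

Take $|\omega|\le\pi$. On the region $\{|\zeta|\le e^2,\ |s|\ge\rho_1\}$, (12) and the maximum principle give $|H|\le C(\rho/\rho_1)^r$. With Cauchy's estimate, these facts yield
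$$\kappa\le Cr\ \text{ for }|\zeta|\le e,\qquad\kappa\le Ce^{-cr}\ \text{ for }|s|\le3\rho/4.\tag{18}$$
They also give $w=rw_0+O(1)$ on the closed disk, where $w_0=\log^+(\rho/|s|)$. By (1),
$$d=r(\mathcal Pw_0-w_0)+O(1).$$

The function $w_1=w_0+\log|1-\zeta|$ is Lipschitz on the closed disk, and $\mathcal Pw_0-w_0=\mathcal Pw_1-w_1$. On the circle, $w_1$ is piecewise smooth, and its derivative jumps by $1/\rho$ at $\omega=\pm\rho$. It therefore differs by a $C^{1,1}$ function from
$$-\frac1{\pi\rho}\sum_\pm\sum_{j\ge1}\frac{\cos j(\omega\pm\rho)}{j^2}.$$
The Poisson integral of a $C^{1,1}$ function is Lipschitz. Hence
$$\mathcal Pw_1-w_1=\frac1{\pi\rho}\sum_\pm\int_0^\sigma\log\frac{1}{|1-e^{-t+i(\omega\pm\rho)}|}\,dt+O(\sigma)\le\frac\sigma{\pi\rho}\log^+\frac1\sigma+C\sigma,$$
because $\omega$ can be close to only one of $\pm\rho$. Using $\log^+(1/\sigma)\le\log r+1/(r\sigma)$, we obtain
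$$d\le\tau_1\sigma+C,\qquad\tau_1=\frac r{\pi\rho}(\log r+C).\tag{19}$$

*Step 2: the given plant.* Fix $r$ and let $\Delta t\to0$. By (12), $H$ converges to its counterpart for the chain, locally uniformly away from $\zeta=1$.

Near $\zeta=1$ we use Assumption 2. The rational function $1/\hat g(s)-s^r/\bar A(0)$ has no poles in the closed right half-plane and grows at most like $|s|^{r-1}$. Hence $\sqrt\epsilon/\hat g(s/\Delta t)\to(s/\rho)^r$ in $C^1$ on bounded subsets of that half-plane. By (12), $1/H$ then converges in $C^1$ near $\zeta=1$ in the closed disk.

So $\kappa$, and with it $d$, converges uniformly on the closed disk. For small $\Delta t$, (19) therefore holds for the given plant. The bounds (18) hold too, at all points with $|\zeta|\le1$ or $|\omega|\ge\rho/4$.

*Step 3: choice of $Y_0$.* Here $\varphi=F$. The rational row $F^\sharp(\zeta)=F(1/\bar\zeta)^*$ satisfies $F^\sharp F=1$. If $\vartheta$ is the angle between the lines spanned by $F(\zeta)$ and $F(1/\bar\zeta)$, then
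$$\Big|F^\sharp-\frac{F^*}{|F|^2}\Big|=\frac{\tan\vartheta}{|F|}.$$

Take a smooth cutoff $\chi=\chi_1(\sigma)\chi_2(\omega)$ with values in $[0,1]$, as follows:

- $\chi_1=1$ for $\sigma\le c_1/r$, $\chi_1=0$ for $\sigma\ge2c_1/r$, and $|\chi_1'|\le Cr$.
- $\chi_2=0$ for $|\omega|\le\rho/4$, and $\chi_2=1$ for $\rho/2\le|\omega|\le\pi$.

Integrate (18) along the segment from $\zeta$ to $1/\bar\zeta$. For small $c_1$, this gives $\vartheta\le\pi/4$ on the support of $\chi$, so $F^\sharp$ has no poles there. It also gives $\vartheta\le Ce^{-cr}$ on the part of the support where $|\omega|\le\rho/2$. Set
$$Y_0=\chi F^\sharp+(1-\chi)\frac{F^*}{|F|^2},\qquad\text{so that}\qquad\frac{|\bar\partial Y_0|}{|F|}\le e^{2d}\big(|\bar\partial\chi|\tan\vartheta+(1-\chi)\kappa\big).$$

The last bracket is at most $Cr$ everywhere, and at most $Ce^{-cr}$ for $\sigma\le c_1/r$. By (19), if $J=N-2\tau_1\ge r$, then
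$$b_N\le Ce^{-c_1J/r}+Ce^{-cr}/J,\qquad\bar b_N\le Ce^{-c_1J/r}\log r+Ce^{-cr}.$$
For $N\ge\lfloor(1+a)N_r\rfloor$ and large $r$, we have $J\ge aN_r/4$. So $\bar b_N\to0$ as $r\to\infty$, uniformly in such $N$. Lemma 5 gives $\Gamma_N\le e^a$. ∎

### F. Proofs of Theorem 2(c) and Corollary 1

*Theorem 2(c).* We use the fast–slow scaling of [1], with $\Delta t$ as the small parameter. Put $\tilde\xi_j=\Delta t^{j-1}\xi_j$ and $\tilde u=\bar A\Delta t^ru$, and measure time in units of $\Delta t$. The stage cost becomes $|y|^2+\rho_a^{-2r}\tilde u^2$. The variable $\tilde\xi$ obeys an integrator chain with a perturbation bounded by $C\Delta t(|\tilde\xi|+|\eta|)$.

By Gronwall's inequality, the $(N+1)$-step cost differs from that of the chain by $O(\Delta t)(|\tilde\xi|^2+|\eta|^2+|\tilde u|^2)$. Comparison with the zero input shows that every minimizer is $O(|\tilde\xi|+|\eta|)$. The chain's cost is strongly convex in $\tilde u$. So every minimizer lies within $O(\sqrt{\Delta t})(|\tilde\xi|+|\eta|)$ of the chain's minimizer. Hence
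$$\tilde\xi^+=A_N\tilde\xi+O(\sqrt{\Delta t})(|\tilde\xi|+|\eta|),$$
where the chain's closed-loop matrix $A_N$ is Schur by part (b). Between samples, $|\tilde\xi(t)|^2\le C(|\tilde\xi|^2+\Delta t|\eta|^2)$.

Let $W_1$ be a quadratic Lyapunov function for $A_N$. By Assumption 3 and the converse Lyapunov theorem [16, Theorem 4.14], there is a function $W_2$ comparable to $|\eta|^2$ with $\nabla W_2\cdot\bar f_0\le-c|\eta|^2$ and $|\nabla W_2|\le C|\eta|$. For small $\Delta t$,
$$W_1^+-W_1\le-c|\tilde\xi|^2+C\Delta t|\eta|^2,\qquad W_2^+-W_2\le-c\Delta t|\eta|^2+C\Delta t|\tilde\xi|^2.$$
Thus $\sqrt{\Delta t}\,W_1+W_2$ decreases geometrically from every initial state. ∎

*Corollary 1.* We have $w(\zeta_0)=0$ and $\mathcal Pw\ge0$. The first claim therefore follows from (1) and Theorem 1(a).

For the second, put $\alpha=\det(I-\zeta A)$ and $\beta=\alpha G$. By Appendix A, $F=(\beta,\sqrt\epsilon\alpha)^T/p_\epsilon$, where the polynomial $p_\epsilon$ has no zeros in the closed disk. The polynomials $\alpha$ and $\beta$ have no common zero there, so $\beta$ has no zeros on the circle.

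It follows that $\log|p_\epsilon|=\frac12\mathcal P\log(|\beta|^2+\epsilon|\alpha|^2)$ is bounded in $C^1$ as $\epsilon\to0$. Now
$$d=\log|p_\epsilon|-\tfrac12\log(|\beta|^2+\epsilon|\alpha|^2).$$
This is at most $\frac12\log(1/\epsilon)+O(1)$, with equality at $\zeta_0$. It is bounded at each fixed point where $\beta\ne0$, and it is uniformly Lipschitz near the circle. Hence $\tau(0)=O(\log(1/\epsilon))$, and Theorem 1(b) and (c) give the two bounds. ∎
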